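# Lower bounds for the modified double smoothing bandwidth selector on lattice designs, and the Gauss circle problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified double smoothing (MDS) bandwidth selector of Beran, Feng and Heiler replaces the exact variance in the double smoothing (DS) criterion by its asymptotic value. For equidistant data on the line, the resulting relative change in the bandwidth is $o_p(n^{-1/2})$. We determine how far this extends to cubic lattice designs in $d$ dimensions and to the kernels $(1-|u|^2)_+^\mu$, $\mu=1,2,\dots$. The errors are iid, the regression function is smooth, and bandwidths are searched in a range of the optimal order. Both selectors use the same pilot. For $d\ge2$ the pilot is tuned for root $n$ accuracy and the loss has a smooth weight.

The change is shown to be $o_p(n^{-1/2})$ if and only if $d^2<8\mu-4$. The Epanechnikov kernel in the plane is a boundary case. There DS is root $n$ consistent and MDS is not, and MDS has the rate $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$ if and only if the conjectured bound in the Gauss circle problem is true. For the same kernel and $d\ge5$, MDS has the exact rate $n^{-8/(d(d+4))}$, which is slower than both DS and a plug-in rule.

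*Key Words:* Bandwidth selection, double smoothing, lattice design, lower bound, Gauss circle problem.

## 1 Introduction

Suppose that $n=N^d$ observations
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=\{i-(\tfrac12,\dots,\tfrac12)\}/N,\quad i\in\{1,\dots,N\}^d, \tag{1.1}$$
are available, with iid errors of mean zero and variance $\sigma^2>0$. The case $d=2$ is that of a noisy image. Let $\hat m_h$ be the Nadaraya–Watson estimator with bandwidth $h$ and kernel
$$K(u)=\text{const}\cdot(1-|u|^2)_+^\mu,\qquad \textstyle\int K=1,\quad\mu\in\{1,2,\dots\}. \tag{1.2}$$
The values $\mu=1,2,3$ give the Epanechnikov, biweight and triweight kernels.

Plug-in (PL) rules choose $h$ from the asymptotic variance and bias (Gasser, Kneip and Köhler, 1991; for $d=2$ see Herrmann, Wand, Engel and Gasser, 1995). Double smoothing (DS) uses the exact variance and the exact bias, the latter evaluated at a pilot estimate (Müller, 1985; Härdle, Hall and Marron, 1992). Beran, Feng and Heiler (2000), cited below as BFH, combined the asymptotic variance with the exact bias. This paper gives lower bounds for the cost of that combination.

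### 1.1 The error criterion

Let $W\ge0$ be a weight with compact support in $(0,1)^d$. Put $\|f\|_*^2=n^{-1}\sum_iW(x_i)f(x_i)^2$ and $\bar W=\|1\|_*^2$. For small $h$ and $x_i$ in the support of $W$, we have $\hat m_h(x_i)=\sum_{k\in\mathbb Z^d}w_kY_{i+k}$, with weights that do not depend on $i$. Hence $M(h)=E\|\hat m_h-m\|_*^2$ is the sum of
$$V(h)=\sigma^2\bar W\sum_kw_k^2\qquad\text{and}\qquad B(h)=\Big\|\sum_kw_k\,m(\cdot+k/N)-m\Big\|_*^2 . \tag{1.3}$$
The asymptotic versions are
$$V_{\rm A}(h)=\frac{\sigma^2\int W\int K^2}{nh^d},\qquad B_{\rm A}(h)=\frac{h^4}{4}\Big(\int u_1^2K\Big)^2I,\qquad I=\int W(\Delta m)^2, \tag{1.4}$$
where $\Delta$ is the Laplacian. Their sum is minimized by $h_{\rm A}=c_0n^{-1/(d+4)}$.

All criteria are minimized over $[\underline c\,n^{-1/(d+4)},\bar c\,n^{-1/(d+4)}]$, where $0<\underline c<c_0<\bar c$ are arbitrary constants. The target $h_{\rm M}$ is a minimizer of $M$.

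### 1.2 Motivation

Let $\hat h_{\rm DS}$ and $\hat h_{\rm MDS}$ be the ordinary and the modified selector, computed from the same pilot. The modification rests on Proposition 1 of BFH, by which, for $d=1$,
$$\delta_n:=\hat h_{\rm MDS}/\hat h_{\rm DS}-1=o_p(n^{-1/2}). \tag{1.5}$$
Their argument compares the values of $V$ and $V_{\rm A}$, and gives the order $n^{-4/5}$ for second order kernels. We ask whether this order can be improved, and whether (1.5) remains true in higher dimensions.

A comparison of values suggests that it does for images, since $V/V_{\rm A}-1=O(n^{-5/6})$ when $d=2$ and $\mu=1$. A minimizer, however, responds to slopes. The slopes of $V$ and $B$ jump whenever new lattice points enter the window. The jumps nearly cancel at the minimum of the exact criterion, and this cancellation is lost when only $V$ is replaced.

Two related ideas are known. Hall and Wand (1996) showed that the effect of a grid on a binned kernel estimator depends on the smoothness of the kernel. Hall and Raimondo (1998) found number theoretic effects in the approximation of curves from gridded data. We are not aware of an earlier lower bound for $\delta_n$, or of a link between bandwidth selection and the circle problem.

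### 1.3 Summary and organization

The selectors and the required facts on lattice points are described in section 2. Section 3 states the assumptions and the results, all for the kernels (1.2).

Theorem 1 shows that on the line, for the Epanechnikov kernel, MDS asymptotically rounds the DS bandwidth to a multiple of $1/n$. With normal errors and a non-random pilot bandwidth, the order $n^{-4/5}$ is exact. Theorem 2 shows, for smooth $m$ and $W$ and a root $n$ pilot, that (1.5) holds exactly when $d^2<8\mu-4$. Under the same conditions, Theorem 3 shows that for $d=2$ and $\mu=1$, finding the rate of MDS is equivalent to the circle problem.

Section 4 contains some final remarks, and the proofs are in the appendix.

## 2 The selectors

### 2.1 The DS and MDS criteria

Let $\tilde m$ be a Nadaraya–Watson pilot estimate with kernel $L$ and bandwidth $\hat g$, and let $\hat\sigma^2$ estimate $\sigma^2$. Inserting $\tilde m$ and $\hat\sigma^2$ in (1.3) and (1.4) gives $\hat B$, $\hat V$ and $\hat V_{\rm A}$. Then $\hat h_{\rm DS}$ and $\hat h_{\rm MDS}$ are any measurable minimizers of
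$$\hat M=\hat V+\hat B\qquad\text{and}\qquad\hat M_{\rm M}=\hat V_{\rm A}+\hat B,$$
respectively.

For comparison, let $\hat h_{\rm PL}$ be $h_{\rm A}$ with $\sigma^2$ replaced by $\hat\sigma^2$ and $I$ by $\|\Delta_N\tilde m\|_*^2$. Here $\Delta_N$ is the nearest neighbour discrete Laplacian.

### 2.2 Lattice sums

Let $t=(Nh)^2$ be the squared radius of the window in grid units. For $j=0,1,\dots$ put
$$S_j(t)=\sum_{|k|^2\le t}(t-|k|^2)^j,\qquad \bar S_j(t)=\int_{|u|^2\le t}(t-|u|^2)^jdu,\qquad p_j=S_j/\bar S_j-1 .$$
Then $w_k=(t-|k|^2)_+^\mu/S_\mu(t)$. The symbol $p_j^*(t)$ denotes a number between the two one-sided limits of $p_j$ at $t$. For $j\ge1$ it equals $p_j(t)$.

The function $P_d=S_0-\bar S_0$ is the classical lattice point remainder. We use the following published facts. For F1 and F2 see the survey of Ivić, Krätzel, Kühleitner and Nowak (2004).

**F1.** $P_d(t)=O(t^{d/2-1+1/(d+1)})$ for $d\ge2$, and $P_d(t)=O(t^{d/2-1})$ for $d\ge5$. Moreover, $P_4(t)\ne O(t)$.

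**F2.** $P_2(t)=O(t^{131/416+\varepsilon})$ (Huxley, 2003). On the other hand, $P_2(t)\neq O(t^{1/4})$ (Hardy, 1916), and even $P_2(t)\ne O\{(t\log t)^{1/4}\}$ (see Soundararajan, 2003).

**F3.** Let $F(R)=P_2(R^2)/\sqrt R$. For every $\theta>0$ there is a real trigonometric polynomial $Q$, with arbitrary real frequencies, such that
$$\limsup_{X\to\infty}X^{-1}\int_1^X|F-Q|<\theta .$$
For $R$ uniform on $[1,X]$ and $X\to\infty$, $F(R)$ converges in distribution to a variable $Z$ that has a density (Wintner, 1941; Heath-Brown, 1992).

The Gauss circle conjecture states that $P_2(t)=O(t^{1/4+\varepsilon})$ for every $\varepsilon>0$.

## 3 Asymptotic results

The following conditions are used.

**A1.** $m\in C^\infty([0,1]^d)$ and $I>0$. The weight $W$ is $C^\infty$. If $d=1$, it may instead be the indicator of an interval, as in BFH.

**A2.** $\hat\sigma^2\to\sigma^2$ in probability. The kernel $L$ has compact support, order $s\ge2$, and bounded derivatives up to order $d+2$.

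**A3.** $\Pr(n^{-\alpha_0}\le\hat g\le n^{-\alpha_1})\to1$ for some $0<\alpha_1\le\alpha_0<1/(d+4)$.

**A4.** $d\ge2$, $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$, $\alpha_1\ge1/(2s)$ and $\alpha_0\le1/(2d+8)$.

The pilot bandwidth may depend on the data in any way. For $d=1$, A3 covers pilots of exact order $n^{-1/9}$, the order used in BFH. Condition A4 is the root $n$ tuning. If $E\epsilon_i^4<\infty$, it is met by $s\ge d+4$, $\hat g=n^{-1/(2d+8)}$ and a difference-based variance estimator of sufficiently high order.

Define
$$\rho=Nh_{\rm A},\qquad\gamma=\mu+\min\{\mu,(d-1)/2\},\qquad\lambda_n=\rho^{-\gamma}\asymp n^{-4\gamma/(d(d+4))}.$$
Let $\omega_n=|\bar W-\int W|$. It is $O(1/n)$ for the indicator weight, and smaller than every power of $1/n$ for smooth $W$.

### 3.1 A basic expansion

**Proposition 1.** *Under A1 to A3, with $\hat t=(N\hat h_{\rm MDS})^2$,*
$$\delta_n=-\Big\{\frac{2(d+2\mu)}{d(d+4)}+o_p(1)\Big\}\,p^*_{\mu-1}(\hat t)+o_p(\lambda_n)+O_p(\omega_n). \tag{3.1}$$
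*If $\mu=1$, then with probability tending to one $\hat t=|k|^2$ for some $k\in\mathbb Z^d$.*

The next result gives the accuracy of the ordinary selector.

**Proposition 2.** *Under A1 to A4, $\hat h_{\rm DS}/h_{\rm M}-1=O_p(n^{-1/2})$ if $\mu\ge2$ or $d\le3$. In the remaining cases it is $O_p(N^{-2+\varepsilon})$ for every $\varepsilon>0$.*

### 3.2 Results on the line

**Theorem 1.** *Let $d=1$ and $\mu=1$, and assume A1 to A3.*

*i) With probability tending to one, $n\hat h_{\rm MDS}$ is an integer. Moreover, $|n\hat h_{\rm MDS}-n\hat h_{\rm DS}|\le\frac12+o_p(1)$.*

*ii) Suppose also that the errors are normal, $\hat g$ is non-random, and $\hat\sigma^2$ is the second difference estimator used in BFH. Then $n(\hat h_{\rm MDS}-\hat h_{\rm DS})$ converges in distribution to the uniform law on $(-\frac12,\frac12)$.*

Thus the order $n^{-4/5}$ given by BFH for $\delta_n$ cannot be improved.

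### 3.3 Results in general dimension

**Theorem 2.** *Assume A1 to A3, and in ii) to iv) also A4.*

*i) If $d^2<8\mu-4$, then $\delta_n=o_p(n^{-1/2})$.*

*ii) For every $\mu$, $\delta_n\ne o_p(\lambda_n)$. In particular, (1.5) fails if $d^2\ge8\mu-4$. The bound is attained, that is $\delta_n=O_p(\lambda_n)$, if $\mu>(d+1)/2$, and also if $\mu=1$ and $d\ge5$.*

*iii) If $d^2>8\mu-4$, then $n^{1/2}\lambda_n$ grows like a positive power of $n$, and*
$$\hat h_{\rm DS}/h_{\rm M}-1=o_p(\lambda_n),\qquad\hat h_{\rm MDS}/h_{\rm M}-1\ne o_p(\lambda_n).$$

*iv) If $\mu=1$ and $d\ge5$, then in addition $\hat h_{\rm MDS}/h_{\rm M}-1=O_p(\lambda_n)$ and $\hat h_{\rm PL}/h_{\rm M}-1=o_p(\lambda_n)$.*

**Remark 1.** Property (1.5) therefore holds for the Epanechnikov kernel only when $d=1$. For the biweight kernel it holds exactly when $d\le3$, and for the triweight kernel exactly when $d\le4$. For the Epanechnikov kernel and $d\ge3$, the lower bound is $n^{-8/(d(d+4))}$, which is $n^{-8/21}$ for $d=3$.

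**Remark 2.** These bounds hold at every fixed $m$ and $\sigma$ satisfying the assumptions, and for every pilot rule satisfying them. By iv), the combined criterion can converge more slowly than each of the two methods it combines.

### 3.4 Results in the plane

For $d=2$ and $\mu=1$ we have $d^2=8\mu-4$. Theorem 2 then leaves open whether MDS is root $n$ consistent.

**Theorem 3.** *Let $d=2$ and $\mu=1$, and assume A1 to A4.*

*i) Let $\phi$ be nondecreasing, with $1\le\phi(t)\le t^{1/2}$ and $\phi(2t)\le C\phi(t)$ for large $t$. Then*
$$\hat h_{\rm MDS}/h_{\rm M}-1=O_p\{n^{-1/2}\phi(n^{2/3})\}\quad\Longleftrightarrow\quad P_2(t)=O\{t^{1/4}\phi(t)\}.$$

*ii) Let $N$ be uniform on $\{T+1,\dots,2T\}$ and independent of the errors. As $T\to\infty$,*
$$n^{1/2}\delta_n\longrightarrow-\frac{2}{3\pi}\,c_0^{-3/2}Z$$
*in distribution, with $Z$ as in F3.*

Part i) and F2 give the following.

**Corollary 1.** *In the setting of Theorem 3, $\hat h_{\rm MDS}/h_{\rm M}-1$ is $O_p(n^{-95/208+\varepsilon})$ but is not $O_p\{n^{-1/2}(\log n)^{1/4}\}$. It is $O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$ if and only if the Gauss circle conjecture is true.*

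**Remark 3.** Sharper results on $P_2$ carry over through i). For recent work see Lamzouri (2026) and Cen, Gao, Zhang and Zhang (2026). Since $Z$ has no atom, ii) shows that (1.5) fails along every set of grid sizes of positive upper density.

### 3.5 A corrected criterion

In two and three dimensions the asymptotic variance formula can be kept, provided that it is evaluated at a slightly different bandwidth. For $\mu=1$ define $h_e=h_e(h)$ by matching second moments:
$$(Nh_e)^2=\frac{d+4}{d}\sum_kw_k|k|^2 .$$

**Proposition 3.** *Let $\mu=1$ and $d\in\{2,3\}$, and assume A1 to A4. Any minimizer $\hat h$ of $\hat V_{\rm A}(h_e(h))+\hat B(h)$ satisfies $\hat h/h_{\rm M}-1=O_p(n^{-1/2})$.*

## 4 Concluding remarks

For the kernels (1.2), the results confirm the claim of BFH on the line and show that its order is sharp. They also give the exact range of dimensions in which the claim holds. Outside that range one should keep the exact variance, use a smoother kernel or, where it applies, use Proposition 3.

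The lower bounds concern the MDS criterion and not all selectors. Those of Theorem 2 and Corollary 1 are statements about infinitely many $N$, while Theorem 3 ii) describes a typical $N$. Product kernels, higher order kernels, dependent errors and finite sample behaviour have not been studied here.

## References

[1] Beran, J., Feng, Y. and Heiler, S. (2000). Modifying the double smoothing bandwidth selector in nonparametric regression. Discussion paper, University of Konstanz.

[2] Cen, X., Gao, X., Zhang, C. and Zhang, J. (2026). A new bound for the Gauss circle problem. arXiv:2610.21730.

[3] Gasser, T., Kneip, A. and Köhler, W. (1991). A flexible and fast method for automatic smoothing. *J. Amer. Statist. Assoc.*, **86**, 643–652.

[4] Hall, P. and Raimondo, M. (1998). On global performance of approximations to smooth curves using gridded data. *Ann. Statist.*, **26**, 2206–2217.

[5] Hall, P. and Wand, M.P. (1996). On the accuracy of binned kernel density estimators. *J. Multivariate Anal.*, **56**, 165–184.

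[6] Härdle, W., Hall, P. and Marron, J.S. (1992). Regression smoothing parameters that are not far from their optimum. *J. Amer. Statist. Assoc.*, **87**, 227–233.

[7] Hardy, G.H. (1916). On Dirichlet's divisor problem. *Proc. London Math. Soc. (2)*, **15**, 1–25.

[8] Heath-Brown, D.R. (1992). The distribution and moments of the error term in the Dirichlet divisor problem. *Acta Arith.*, **60**, 389–415.

[9] Herrmann, E., Wand, M.P., Engel, J. and Gasser, T. (1995). A bandwidth selector for bivariate kernel regression. *J. Roy. Statist. Soc. Ser. B*, **57**, 171–180.

[10] Huxley, M.N. (2003). Exponential sums and lattice points III. *Proc. London Math. Soc. (3)*, **87**, 591–609.

[11] Ivić, A., Krätzel, E., Kühleitner, M. and Nowak, W.G. (2004). Lattice points in large regions and related arithmetic functions: Recent developments in a very classic topic. arXiv:math/0410522.

[12] Lamzouri, Y. (2026). Sharp omega results for the divisor and circle problems. arXiv:2605.21476.

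[13] Müller, H.-G. (1985). Empirical bandwidth choice for nonparametric kernel regression by means of pilot estimators. *Statist. Decisions*, Supp. Issue **2**, 193–206.

[14] Soundararajan, K. (2003). Omega results for the divisor and circle problems. *Int. Math. Res. Not.*, no. 36, 1987–1998.

[15] Wintner, A. (1941). On the lattice problem of Gauss. *Amer. J. Math.*, **63**, 619–627.

## Appendix: Proofs of theorems

All criteria are regarded as functions of $t$, and a prime denotes the right derivative in $t$. The values of $t$ belonging to $h_{\rm A}$, $h_{\rm M}$, $\hat h_{\rm DS}$ and $\hat h_{\rm MDS}$ are $t_{\rm A}=\rho^2$, $t_{\rm M}$, $\hat t_{\rm DS}$ and $\hat t$. Estimates are uniform over the search range, on which $t\asymp\rho^2$. The numbers $|k|^2$, $k\in\mathbb Z^d$, are called knots. We often use
$$h_{\rm A}\asymp\rho^{-d/4},\qquad N\asymp\rho^{1+d/4},\qquad n^{1/2}\asymp\rho^{d(d+4)/8}. \tag{A.1}$$

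### A.1 Lattice sums

Parts i) and ii) of the first lemma are classical in nature and go back to Landau and Hardy. Short proofs are included.

**Lemma 1.**

*i) If $j<(d-1)/2$, then $p_j(R^2)=O(R^{-2d(j+1)/(d+1)})$. If $j>(d-1)/2$, then $p_j(R^2)=O(R^{-j-(d+1)/2})$. If $j=(d-1)/2$, the latter bound holds with an extra factor $\log R$. In particular, $p_j(R^2)=o(R^{-\gamma})$ for all $j\ge\mu$.*

*ii) $p_{\mu-1}(R^2)\ne o(R^{-\gamma})$.*

*iii) Let $\eta>0$ be sufficiently small. Suppose that every subinterval of $[t/2,2t]$ of length $\eta t$ contains a point $y$ with $|p_j^*(y)|\le\varepsilon$. Then $|p_j(t)|\le C(\varepsilon+\eta^{j+1})$, where $C$ depends only on $d$ and $j$.*

**Proof.** i) The function $f_R(u)=(1-|u|^2/R^2)^j1\{|u|\le R\}$ has Fourier transform
$$\mathcal Ff_R(k)=cR^d(R|k|)^{-j-d/2}J_{j+d/2}(2\pi R|k|). \tag{A.2}$$
Take a smooth $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,2j$. Convolve $f_R$ with $\varphi$ scaled to width $\eta=R^{-(d-1)/(d+1)}$.

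This changes $f_R$ only in the shell $||u|-R|\le\eta$, and there by $O\{(\eta/R)^j\}$. The shell contains $O(\eta R^{d-1})$ lattice points, by F1 for $d\ge2$ and trivially for $d=1$. Poisson summation gives
$$|p_j(R^2)|\le C(\eta/R)^{j+1}+C\sum_{k\ne0}(R|k|)^{-j-(d+1)/2}|\mathcal F\varphi(\eta k)|,$$
and the three bounds follow. For the last claim, note that $\mu+(d+1)/2>\gamma$, and that $2d(\mu+1)/(d+1)>2\mu\ge\gamma$ when $\mu<d$.

ii) Let $j=\mu-1$. Take a smooth $\chi\ge0$, $\chi\not\equiv0$, with support in $(1,2)$, and put $\psi(R)=\chi(R/X)e^{-2\pi iR}$. Apply Poisson summation to the smooth, compactly supported function $\int\psi(R)R^{-d}f_R\,dR$.

By (A.2) and Hankel's expansion, the term with index $k\ne0$ consists of two integrals with phases $2\pi R(\pm|k|-1)$. Repeated integration by parts shows that the integrals with nonzero phase sum to $O(X^{-A})$ for every $A$. The $2d$ equal terms with zero phase give
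$$\Big|\int\psi(R)p_j(R^2)\,dR\Big|\asymp X^{1-j-(d+1)/2}.$$
Hence $p_j(R^2)\ne o(R^{-\mu-(d-1)/2})$.

Next, $S_j$ is a polynomial of degree at most $j$ between consecutive integers. Its $(j+1)$-th difference with step $1/(j+2)$ vanishes there, whereas that of $\bar S_j$ has exact order $t^{d/2-1}$. Since $\bar S_j\asymp t^{d/2+j}$, we get $p_j(R^2)\ne o(R^{-2\mu})$.

iii) For $i=-1,1,2,\dots,j+1$ choose such a point $y_i$ within $\eta t/2$ of $t+2i\eta t$. Divided differences of order $j+1$ of a truncated power of degree $j$ are nonnegative. The same therefore holds for $S_j$, even if intermediate values are used at its jumps when $j=0$. Consequently the divided differences of $S_j-\bar S_j$ are at least $-Ct^{d/2-1}$.

Apply this to the nodes $t,y_1,\dots,y_{j+1}$ and to the nodes $y_{-1},t,y_1,\dots,y_j$. All coefficients have exact order $(\eta t)^{-j-1}$, and the coefficient of the value at $t$ has opposite signs in the two cases. Thus
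$$|S_j(t)-\bar S_j(t)|\le C\{\varepsilon t^{d/2+j}+(\eta t)^{j+1}t^{d/2-1}\}.\qquad\square$$

### A.2 The pilot estimate

Put $D_kf(x)=\frac12\{f(x+k/N)+f(x-k/N)\}-f(x)$. By symmetry of the weights, $\hat B=\|\sum_kw_kD_k\tilde m\|_*^2$.

**Lemma 2.** *Under A1 to A3 there is a $\tau>0$ such that, uniformly in $0<|k|\le C\rho$,*
$$(N/|k|)^2\,\|D_k(\tilde m-m)\|_*=O_p(n^{-\tau}).$$
*Under A1 to A4, uniformly in $0<|k|,|l|\le C\rho$,*
$$\frac{N^4}{|k|^2|l|^2}\,\big|\langle D_k\tilde m,D_l\tilde m\rangle_*-\langle D_km,D_lm\rangle_*\big|=O_p(n^{-1/2}).$$

**Proof.** Only observations near the support of $W$ are involved. We may therefore multiply $m$ by a smooth cutoff and treat all convolutions as circular. Use discrete Fourier coefficients at the frequencies $\nu\in\mathbb Z^d\cap(-N/2,N/2]^d$. Those of the errors, $\check\epsilon(\nu)$, satisfy $E|\check\epsilon(\nu)|^2=\sigma^2/n$. Those of a smooth periodic function $f$ are bounded by $C_A\|f\|_{C^A}(1+|\nu|)^{-A}$ for every integer $A$.

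The multiplier of $D_k$ is $O(|k|^2|\nu|^2/N^2)$. By Poisson summation and A2, the multiplier of the pilot smoother with bandwidth $g$ is
$$\ell_g(\nu)=\mathcal FL(g\nu)+O\{(Ng)^{-d-2}\}.$$
Put $g_0=n^{-\alpha_0}$ and $g_1=n^{-\alpha_1}$. For all $g\in[g_0,g_1]$,
$$|\ell_g(\nu)|\le C(1+g_0|\nu|)^{-d-2},\qquad|\ell_g(\nu)-1|\le C\{g_1^s|\nu|^s+(Ng_0)^{-d-2}\}.$$

Write $\tilde m-m=u+z$, where $z$ is the smoothed noise. Parseval's identity gives
$$(N/|k|)^2\|D_ku\|_*\le C\{g_1^s+(Ng_0)^{-d-2}\},$$
$$(N/|k|)^4\|D_kz\|_*^2\le C\sum_\nu|\nu|^4(1+g_0|\nu|)^{-2d-4}|\check\epsilon(\nu)|^2=O_p(n^{-1}g_0^{-d-4}).$$
Neither bound depends on $k$ or $g$, so the first claim follows.

Under A4 both right-hand sides are $O_p(n^{-1/2})$. It remains to bound
$$\langle D_km,D_lz\rangle_*=n^{-1}\sum_if(x_i)z(x_i),\qquad f=D_l(WD_km).$$
Since $\|f\|_{C^A}\le C|k|^2|l|^2N^{-4}$, this is at most $C|k|^2|l|^2N^{-4}\sum_\nu(1+|\nu|)^{-d-1}|\check\epsilon(\nu)|$ in absolute value. The last sum is $O_p(n^{-1/2})$. $\square$

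### A.3 The ratio of the slopes

Define
$$\hat G=-\hat B'/\hat V',\qquad G=-B'/V',\qquad 1+q=\hat V'/\hat V_{\rm A}' .$$
The function $q$ is not random.

**Lemma 3.** *Under A1 to A3 the following hold.*

*i) $\hat G(t)=(t/t_{\rm A})^{(d+4)/2}\{1+o_p(1)\}$, and $t(\log\hat G)'=(d+4)/2+o_p(1)$ away from the knots.*

*ii) Uniformly in $t_1,t_2$, and for either one-sided limit at these points,*
$$\log\hat G(t_2)-\log\hat G(t_1)=\{(d+4)/2+o_p(1)\}\log(t_2/t_1)+r, \tag{A.3}$$
*where $r=0$ if $\mu\ge2$ and $r=o_p(\lambda_n)$ if $\mu=1$.*

*iii) The same statements hold for $G$. If $\mu=1$ and $d\ge2$, the remainder for $G$ is $O(N^{-2+\varepsilon})$.*

**Proof.** Each shell $\{k:|k|^2=l\}$ is invariant under permutations and sign changes of the coordinates. By Taylor's formula and Lemma 2, the average of $D_k\tilde m$ over the shell is $la+e_l$, where
$$a=\frac{\Delta m}{2dN^2},\qquad\max_l\|e_l\|_*\le\zeta_nh_{\rm A}^2,$$
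and $\zeta_n=O_p(n^{-\tau})$ for some $\tau>0$. With $m$ in place of $\tilde m$, we have $\zeta_n=O(h_{\rm A}^2)$.

Hence $\hat B=\|ab+e\|_*^2$ and $\hat V=\hat\sigma^2\bar Wv$, where
$$b=\sum_kw_k|k|^2=t-\frac{S_{\mu+1}}{S_\mu},\qquad e=\sum_kw_ke_{|k|^2},\qquad v=\frac{S_{2\mu}}{S_\mu^2}.$$
Away from the knots, $\sum_k|w_k^{(i)}|\le Ct^{-i}$ for $i=0,1,2$. Therefore $\|e^{(i)}\|_*\le C\zeta_nh_{\rm A}^2t^{-i}$, whereas $\|a\|_*\asymp h_{\rm A}^2/t$.

We have $S_j'=jS_{j-1}$ for $j\ge1$, and $p_j\to0$ for all $j$. It follows that $\hat B'/B_{\rm A}'$ and $\hat V'/V_{\rm A}'$ tend to one in probability. This gives the first part of i).

If $\mu\ge2$, the first derivatives are continuous, and the same reasoning applies to the second derivatives. This proves the lemma in that case.

Let $\mu=1$. Differentiation gives the exact identities
$$b'=S_0S_2/S_1^2-1,\qquad v'=-2b'/S_1. \tag{A.4}$$
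The second is a discrete form of the classical optimality of the Epanechnikov kernel. It yields
$$\hat G=\frac{S_1\langle ab+e,\ a+e'/b'\rangle_*}{\hat\sigma^2\bar W}, \tag{A.5}$$
in which the discontinuous factor $b'$ has cancelled from the main term. Now $b'\to d/(d+4)$, and $b''=O(1/t)$ between knots. Hence $t(\log\hat G)'=(d/2+1)+1+o_p(1)$ there.

Let $r_d(l)$ be the number of points on the shell $|k|^2=l$. At the knot $l$, only $e'/b'$ jumps in (A.5), and the resulting jump of $\log\hat G$ is $O\{\zeta_nr_d(l)t^{-d/2}\}$.

For $d\ge2$, the divisor bound $r_2(l)=O(l^\varepsilon)$ gives $r_d(l)=O(l^{d/2-1+\varepsilon})$. The jumps between $t_1$ and $t_2$, end points included, then sum to
$$O\{\zeta_nt^{\varepsilon}(|t_2-t_1|+1)/t\}.$$
Since $\lambda_n\ge1/t_{\rm A}$ and $h_{\rm A}^2/t_{\rm A}=N^{-2}$, this proves ii) and iii). For $d=1$ the sum is $O\{\zeta_n(|t_2-t_1|/t+t^{-1/2})\}$, and $\lambda_n=t_{\rm A}^{-1/2}$. $\square$

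**Proof of Proposition 1.** Differentiating $v=S_{2\mu}/S_\mu^2$ gives
$$1+q=\frac{\bar W}{\int W}\cdot\frac{1+p_{2\mu}}{(1+p_\mu)^2}\cdot\frac2d\Big\{(d+2\mu)\frac{1+p_{\mu-1}}{1+p_\mu}-\Big(\frac d2+2\mu\Big)\frac{1+p_{2\mu-1}}{1+p_{2\mu}}\Big\}. \tag{A.6}$$
By Lemma 1 i),
$$q=\frac{2(d+2\mu)}{d}\,p_{\mu-1}+o(\lambda_n)+O(\omega_n). \tag{A.7}$$

With probability tending to one,
$$\hat M'=|\hat V'|(\hat G-1),\qquad\hat M_{\rm M}'=|\hat V_{\rm A}'|\{\hat G(1+q)-1\}. \tag{A.8}$$
By Lemma 3 i), both minimizers are $t_{\rm A}\{1+o_p(1)\}$, and so are interior. At a minimizer the left derivative is at most zero and the right derivative is at least zero. The jumps of $\log\hat G$ are $o_p(\lambda_n)$, so
$$\log\hat G(\hat t_{\rm DS})=o_p(\lambda_n),\qquad\log\hat G(\hat t)=-\log(1+q^*)+o_p(\lambda_n),$$
where $q^*$ lies between the one-sided limits of $q$ at $\hat t$. Subtracting, and using (A.3) and (A.7), gives (3.1).

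Let $\mu=1$. Between knots, $tp_0'=-(d/2)(1+p_0)$, while $tp_j'=(d/2+j)(p_{j-1}-p_j)\to0$ for $j\ge1$. Thus (A.6) gives $tq'=-(d+2)+o(1)$, and
$$t\,[\log\{\hat G(1+q)\}]'=-d/2+o_p(1).$$
By (A.8), with probability tending to one every stationary point of $\hat M_{\rm M}$ between knots is a strict local maximum. Hence $\hat t$ is a knot. $\square$

**Proof of Proposition 2.** We have
$$\hat B'=2\sum_{k,l}w_k'w_l\langle D_k\tilde m,D_l\tilde m\rangle_*,\qquad\sum_k|w_k'|\le C/t,\qquad B'\asymp h_{\rm A}^4/t .$$
Lemma 2 and A4 therefore give, uniformly,
$$\hat G/G=1+O_p(n^{-1/2}). \tag{A.9}$$
So $\log G(\hat t_{\rm DS})=O_p(n^{-1/2})$ and $\log G(t_{\rm M})=0$, each up to one jump of $\log G$. Lemma 3 iii) completes the proof. $\square$

**Lemma 4.** *Assume A1 and $d\ge2$.*

*i) As a function of the grid size, $t_{\rm M}(N+1)/t_{\rm M}(N)=1+O(1/N)$.*

*ii) If $\mu=1$, then $t_{\rm M}=t_{\rm A}\{1+c_1h_{\rm A}^2+o(\lambda_n)\}$ for a constant $c_1$.*

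**Proof.** i) With $m''$ denoting the Hessian,
$$D_km(x)=\frac1{2N^2}\int_{-1}^1(1-|u|)\,k^{T}m''(x+uk/N)k\,du .$$
Passing from $N$ to $N+1$ changes this function by $O(h_{\rm A}^2/N)$. Also, $\langle D_km,D_lm\rangle_*$ differs from the corresponding integral by $O(h_{\rm A}^4/N)$. As in (A.9), $G(t)$ changes by a factor $1+O(1/N)$. Now use Lemma 3 iii).

ii) Expand $\beta=\sum_kw_kD_km$ and $\beta'$ through the terms of degree four in $k/N$. The remainders have degree six. In the terms of degree four, the sums over the ball may be replaced by integrals, with relative error $O(1/\rho)$. This gives fixed smooth functions $a_2$ and $a_4$ with
$$N^2\beta/b=a_2+h^2a_4+O(h^4+h^2/\rho),\qquad N^2\beta'/b'=a_2+2h^2a_4+O(h^4+h^2/\rho).$$
By (A.1), both remainders are $o(\lambda_n)$.

By (A.4), $G=S_1b\,\langle\beta/b,\beta'/b'\rangle_*/(\sigma^2\bar W)$. By Lemma 1 i),
$$S_1b=tS_1-S_2=\text{const}\cdot t^{(d+4)/2}\{1+o(\lambda_n)\}.$$
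Riemann sums of fixed smooth functions against $W$ have negligible errors. Hence
$$\log G=\tfrac{d+4}2\log(t/t_{\rm A})+\text{const}\cdot h^2+o(\lambda_n),$$
and evaluation at $t_{\rm M}$ gives the claim. $\square$

### A.4 The main results

**Proof of Theorem 1.** i) Put $R=nh$, $\hat R=n\hat h_{\rm MDS}$ and $\hat R_{\rm DS}=n\hat h_{\rm DS}$. Here $\lambda_n=1/\rho$ and $p_0(R^2)=(1-2\{R\})/(2R)$, where $\{R\}$ is the fractional part. By Proposition 1, with probability tending to one $\hat R$ is an integer and $|\hat R-\hat R_{\rm DS}|<1$.

By (A.3) and (A.7), uniformly for $|R-\hat R_{\rm DS}|\le2$,
$$\rho\,[\hat G(1+q)-1]=5(R-\hat R_{\rm DS})+3(1-2\{R\})+o_p(1).$$
On this range $d\hat V_{\rm A}/dR$ is constant up to a factor $1+o(1)$. By (A.8), the increment of $\hat M_{\rm M}$ from an integer $R=k$ to $k+1$ is therefore a positive multiple of $k+\frac12-\hat R_{\rm DS}+o_p(1)$. The increment is nonnegative for $k=\hat R$ and nonpositive for $k=\hat R-1$. This proves i).

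ii) For fixed $u$, let $Y_i^{(u)}=Y_i+(u/\rho)m(x_i)$. The Kullback–Leibler divergence between the laws of $Y^{(u)}$ and $Y$ is $O(n/\rho^2)=O(n^{-3/5})$. Their total variation distance therefore tends to zero.

The pilot is linear in the data. The shift thus adds $(u/\rho)(ab+e^0)$ to $ab+e$, where $e^0$ satisfies the same bounds as $e$. It changes $\hat\sigma^2$ by $O_p(\rho^{-1}n^{-2})$. By (A.5), it changes $\log\hat G$ by $\{2u+o_p(1)\}/\rho$. Then (A.3) gives
$$\hat R_{\rm DS}(Y^{(u)})=\hat R_{\rm DS}(Y)-2u/5+o_p(1).$$

For an integer $j\ne0$, take $u=5/(4j)$. The shift reverses the sign of $E\exp(2\pi ij\hat R_{\rm DS})$ up to $o(1)$. By the total variation bound, it also leaves this expectation unchanged up to $o(1)$. Hence the expectation tends to zero, and $\{\hat R_{\rm DS}\}$ is asymptotically uniform. Together with i), this proves ii). $\square$

**Proof of Theorem 2.** The inequality $d^2<8\mu-4$ is equivalent to
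$$\mu+(d-1)/2>d(d+4)/8, \tag{A.10}$$
and the two cases of equality correspond.

i) We have $\mu>(d^2+4)/8\ge d/2$. Since $\mu$ is an integer, $\mu-1\ge(d-1)/2$, and so $\gamma=\mu+(d-1)/2$. Proposition 1 and Lemma 1 i) give $\delta_n=O_p(\rho^{-\gamma}\log\rho+n^{-1})$. By (A.1) and (A.10), this is $o_p(n^{-1/2})$.

ii) The two upper bounds follow from Proposition 1, Lemma 1 i) and F1. If (A.10) fails, then $\gamma\le d(d+4)/8$, so that $n^{-1/2}=O(\lambda_n)$. It remains to prove the lower bound.

Suppose that $\delta_n=o_p(\lambda_n)$. Propositions 1 and 2 give
$$p^*_{\mu-1}(\hat t)=o_p(\lambda_n),\qquad\hat t/t_{\rm M}-1=O_p(1/N)+o_p(\lambda_n).$$
For each large $N$, choose an outcome at which both bounds hold. This yields non-random points $y_N\sim t_{\rm A}(N)$ with $p^*_{\mu-1}(y_N)=o(\lambda_n)$. By Lemma 4 i),
$$y_{N+1}/y_N=1+O(1/N)+o(\lambda_n).$$
In view of (A.1), Lemma 1 iii) applies at every large $t=R^2$, with $\varepsilon=o(R^{-\gamma})$ and $\eta=O(R^{-1-d/4})+o(R^{-\gamma})$. It gives
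$$p_{\mu-1}(R^2)=o(R^{-\gamma})+O(R^{-\mu-\mu d/4}). \tag{A.11}$$

There are three cases.

*Case 1: $\mu\ge2$, or $\mu=1$ and $d\ge5$.* Then $\mu+\mu d/4>\gamma$, and (A.11) contradicts Lemma 1 ii).

*Case 2: $\mu=1$ and $d\in\{2,4\}$.* Then (A.11) gives $P_2(t)=O(t^{1/4})$ or $P_4(t)=O(t)$, contrary to F2 or F1.

*Case 3: $\mu=1$ and $d=3$.* Here $\lambda_n=1/t_{\rm A}$ and $n^{-1/2}=o(\lambda_n)$. The supposition, Proposition 2 and Lemma 4 ii) give
$$\hat t=\xi_N+o_p(1),\qquad\xi_N=c_0^2N^{8/7}+c_1c_0^4N^{2/7}.$$
By Proposition 1, $\hat t$ is an integer with probability tending to one. So the distance from $\xi_N$ to $\mathbb Z$ tends to zero, and the same holds for $\xi_{N+1}-\xi_N$. But these differences tend to infinity in steps that tend to zero, and hence are dense modulo one. This is a contradiction.

iii) Now $\gamma<d(d+4)/8$, which gives the first claim. For $\mu=1$ we also have $N^{-2+\varepsilon}=o(\rho^{-2})=o(\lambda_n)$ if $\varepsilon$ is small. The other claims follow from Proposition 2 and ii).

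iv) The bound for MDS follows from ii) and iii). Lemma 2, applied to unit vectors $k$ and $l$, gives $\|\Delta_N\tilde m\|_*^2=I+O_p(n^{-1/2}+N^{-2})$. Thus $\hat h_{\rm PL}/h_{\rm A}-1=o_p(\lambda_n)$. Finally, $h_{\rm A}^2\asymp\rho^{-d/2}=o(\lambda_n)$, so Lemma 4 ii) gives $h_{\rm A}/h_{\rm M}-1=o(\lambda_n)$. $\square$

**Proof of Theorem 3.** Here $t_{\rm A}=c_0^2n^{2/3}$, $\lambda_n=c_0^{-3/2}/N$ and $p_0(t)=P_2(t)/(\pi t)$. The jumps of $P_2$ are $O(t^\varepsilon)$, so (3.1) becomes
$$\delta_n=-\Big\{\frac2{3\pi}+o_p(1)\Big\}\frac{P_2(\hat t)}{\hat t}+o_p(1/N). \tag{A.12}$$

i) If $P_2(t)=O\{t^{1/4}\phi(t)\}$, the rate follows from (A.12) and Proposition 2.

Conversely, assume the rate. Then $\hat t/t_{\rm M}-1$ and $p_0(\hat t)$ are both $O_p\{\phi(t_{\rm A})/N\}$. Choose non-random points $y_N$ as in the proof of Theorem 2 ii). By Lemma 4 i), Lemma 1 iii) applies with $j=0$ and with $\varepsilon$ and $\eta$ both $O\{t^{-3/4}\phi(t)\}$. Hence $P_2(t)=O\{t^{1/4}\phi(t)\}$.

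ii) Put $X_T=P_2(\hat t)/\hat t^{1/4}$. By (A.12), it suffices to show that $X_T\to Z$ in distribution. The difficulty is that the point $\hat t$ itself depends on $P_2$.

Let $U=T^{1/3}$ and $\xi_N=c_0^2N^{4/3}+c_1c_0^4N^{2/3}$. Then $\xi_N\asymp U^4$ and $\xi_{N+1}-\xi_N\asymp U$. By (A.12), Proposition 2 and Lemma 4 ii),
$$|\hat t-\xi_N|\le C|P_2(\hat t)|+O_p(U). \tag{A.13}$$
Since $P_2(t)=O(t^{1/3})$, this implies $\sqrt{\hat t}-\sqrt{\xi_N}=o_p(1)$.

Fix a small $\eta>0$ and take $Q$ from F3 with $\theta=\eta^3$. Below, $T$ is large and $C$ does not depend on $\eta$. Put
$$f(t)=P_2(t)-t^{1/4}Q(\sqrt t).$$
Then $f(t)+4t$ is nondecreasing for large $t$. The integral of $|f|$ over $[\xi_T/2,2\xi_{2T}]$ is at most $C\eta^3U^5$.

Call $N$ bad if some $y$ with $|y-\xi_N|\le\xi_N/8$ satisfies $|f(y)|>\eta r$, where $r=U+|y-\xi_N|$. By the monotonicity, $|f|\ge\eta r/2$ on an interval of length $\eta r/8$ adjacent to $y$. The interval $J_N=[\xi_N-2r,\xi_N+2r]$ thus satisfies
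$$\int_{J_N}|f|\ge\eta^2r^2/16\ge\eta^2U|J_N|/64 .$$
By Vitali's covering lemma, the union of these intervals has length at most $C\eta U^4$. Each of them contains $[\xi_N-2U,\xi_N+2U]$, and the spacing of the $\xi_N$ has exact order $U$. Hence at most $C\eta T$ values of $N$ are bad.

If $N$ is not bad, take $y=\hat t$, and use (A.13) and the Lipschitz continuity of $Q$. Outside an event of probability $C\eta+o(1)$,
$$|X_T-Q(\sqrt{\xi_N})|\le C\eta\{|X_T|+O_p(1)\}+o_p(1), \tag{A.14}$$
where the $O_p(1)$ term does not depend on $\eta$. For small $\eta$, after doubling $C$, we may replace $|X_T|$ on the right by $|Q(\sqrt{\xi_N})|$.

Finally, $\sqrt{\xi_N}=c_0N^{2/3}+\text{const}+o(1)$. Comparison with an integral shows that $T^{-1}\sum_{T<N\le2T}\exp(ia\sqrt{\xi_N})\to0$ for every real $a\ne0$. So the moments of the bounded variable $Q(\sqrt{\xi_N})$ converge to the mean values of the powers of $Q$. Its limit law is therefore that of $Q(R)$ for $R$ uniform on $[1,X]$, $X\to\infty$.

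By F3, this law tends to the law of $Z$ as $\eta\to0$. Letting $T\to\infty$ and then $\eta\to0$ in (A.14) completes the proof. $\square$

**Proof of Proposition 3.** The new variance term is $\tilde V=\hat\sigma^2(\int W)\tilde v$, where $\tilde v=(\int K^2)\{(d+4)b/d\}^{-d/2}$. By (A.4),
$$\frac{\hat V'}{\tilde V'}=\frac{\bar W}{\int W}\cdot\frac{4b}{d\,S_1\tilde v}.$$
This expression does not involve $S_0$, and its last factor equals one when $p_1=p_2=0$. By Lemma 1 i), it is $1+O(\rho^{-(d+3)/2}\log\rho)$. For $d=2,3$ this is $1+o(n^{-1/2})$.

The first order condition and (A.9) now give $\log G=O_p(n^{-1/2})$ at the minimizer. The claim follows from Lemma 3 iii). $\square$
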